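# Confidence bounds at termination for sampling-based decomposition of two-stage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the sampling-based decomposition algorithm for two-stage stochastic linear programs when it is stopped by the usual Benders test, at a cut that the current master solution does not violate. After $m$ iterations with $n$ independent samples each, the lower confidence bound of Glynn and Infanger subtracts about $\sqrt{2\log m}$ standard errors from the master value. We show that violated cuts have only a bounded effect. Suppose that the first-stage feasible set is compact and of dimension $d$, the cuts are bounded, and the minimizer is unique, with positive cost variance. At the $k$-th non-violated cut, subtracting $3\sqrt{d+1}+\sqrt{2\log(k/\alpha)}$ standard errors gives coverage at least $1-\alpha$ as $n\to\infty$, however many iterations have been executed. The order $\sqrt d$ cannot be improved if ties in the master may be broken arbitrarily. For finite-scenario problems with an interior minimizer at which exactly $d+1$ mean cuts meet, we find the limit distribution of the master value. Extensions cover finite sample sizes and, with a modified test, arbitrary trial points.

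**Mathematics Subject Classification** 90C15 · 90C05 · 62G15 · 60G70

## 1 Introduction

We are concerned with the two-stage stochastic linear program

$$z^*=\min_{x\in H} z(x),\qquad z(x)=cx+Ez^*(x;\Lambda),\qquad H=\{x: Ax=b,\ x\ge0\}, \tag{1}$$

in which $\Lambda=(q,T,W,h)$ is random and

$$z^*(x;\Lambda)=\min\{qy: Wy=h+Tx,\ y\ge 0\}.$$

The algorithm of Dantzig and Glynn [4] and Infanger [11] applies Benders decomposition to (1) and estimates each cut from $n$ fresh realizations of $\Lambda$. Since the master problem takes the maximum of noisy cuts, its value $V_m$ after $m$ iterations may exceed $z^*$.

Let $x^*$ be a minimizer of (1), let $\sigma^2(x)=\operatorname{var}z^*(x;\Lambda)$, and let $\Phi$ be the standard normal distribution function. Glynn and Infanger [7], justifying a proposal of Dantzig and Infanger [5], proved that for each fixed $m$,

$$\liminf_{n\to\infty}P\Big(z^*\ge V_m-\eta_m\frac{\sigma(x^*)}{\sqrt n}\Big)\ge1-\alpha,\qquad \Phi(\eta_m)=(1-\alpha)^{1/m}. \tag{2}$$

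The multiplier $\eta_m$ grows like $\sqrt{2\log m}$, because every cut is treated as a new opportunity for a large error at $x^*$.

A Benders method, however, ordinarily runs until the new cut fails to cut off the master solution. We call such an iteration *idle*. The time of the first idle iteration is random, and it can tend to infinity with $n$ even in one dimension. We ask whether the error in the master value builds up over such a run, as (2) suggests.

Our main result is that it does not. Under the assumptions A1–A3 below, the multiplier needed at the $k$-th idle iteration depends only on $k$, $\alpha$ and the dimension $d$ of $H$. It involves neither the length of the run nor the conditioning of the problem. The proof gives up the comparison at $x^*$, where arbitrarily many cuts can be tight. It uses instead a slightly suboptimal point, at which only $e^{O(d)}$ substantially violated cuts can be nearly tight.

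The closest earlier work is [7] and the paper of Bertsimas and Li [3]. The latter stops a mixed-integer version of the algorithm at the first idle iteration. It bounds the probability of a poor solution by an expression proportional to the number of iterations. Morton [16] and Bayraksan and Morton [2] justify sequential stopping by increasing the sample size with the iteration count, whereas our sample size stays constant. Bounds free of an iteration penalty are available for other estimators, namely averaged cuts (Lan et al. [13]) and sample-average approximation (Guigues et al. [9]). Liang et al. [14] analyze models formed from maxima of averaged cuts. We know of no earlier bound on the upward error of the ordinary master value at termination, in units of $\sigma(x^*)/\sqrt n$, that depends on the problem only through $d$.

Our assumptions are stronger than those of [7], and our constants are not optimized. For runs of ordinary length, $\eta_m$ is numerically smaller than our general multiplier. The contribution is to identify what governs the error.

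Section 2 proves the confidence bound, and Sect. 3 shows that the variance in it can be estimated at the final trial point. Section 4 establishes that the order $\sqrt d$ is necessary. Section 5 derives exact limit distributions for a special class of problems, on which (2) is strictly conservative. Section 6 contains the extensions.

## 2 Confidence bounds at termination

Let $\pi^*(x;\Lambda)$ be a jointly measurable choice of maximizer for the dual subproblem $\max\{\pi(h+Tx):\pi W\le q\}$. We use the following assumptions.

**A1.** The set $H$ is compact and has dimension $d\ge1$. Almost surely, the primal and dual subproblems are feasible for all $x\in H$.

**A2.** There is a constant $B$ such that, almost surely, $|\pi^*(x';\Lambda)(h+Tx)|\le B$ for all $x,x'\in H$.

**A3.** Problem (1) has a unique minimizer $x^*$, and $\sigma\equiv\sigma(x^*)>0$.

Given A1, assumption A2 holds if basic dual solutions are used and either $\Lambda$ takes finitely many values, or $W$ is fixed and $(q,T,h)$ is bounded. We identify the affine hull of $H$ with $\mathbb R^d$ and write $D=d+1$ and $\bar\Phi=1-\Phi$. By A2, the cuts defined below and the functions $z^*(\cdot;\Lambda)$ have a common Lipschitz constant on $H$. In particular, $z(\cdot)$ and $\sigma(\cdot)$ are continuous.

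**Algorithm 1**

1. Choose $X_0\in H$. Set $V_0=-\infty$ and $m=1$.
2. Draw $n$ new independent copies $\Lambda_{m,1},\dots,\Lambda_{m,n}$ of $\Lambda$ and form the cut
$$L_m(x)=cx+\frac1n\sum_{j=1}^n\pi^*(X_{m-1};\Lambda_{m,j})(h_{m,j}+T_{m,j}x).$$
3. Declare iteration $m$ *idle* if $L_m(X_{m-1})\le V_{m-1}$.
4. Compute $V_m=\min_{x\in H}\max_{i\le m}L_i(x)$ and a minimizer $X_m$.
5. Increase $m$ by one and return to 2.

Apart from the bookkeeping in step 3, this is the independent-sampling algorithm of [7]. Ties in step 4 may be broken by any measurable rule, possibly randomized, that does not use future samples. Let $\mathcal F_m$ be the history through the choice of $X_m$, and let $\tau_k$ be the $k$-th idle iteration.

The *mean cut* $\bar L_i=E[L_i\mid\mathcal F_{i-1}]$ is affine. By linear programming duality,

$$\bar L_i\le z\ \text{ on }H,\qquad \bar L_i(X_{i-1})=z(X_{i-1}).$$

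**Theorem 1** *Assume A1–A3. For $k\ge1$ and $0<\alpha<1$, put*

$$\eta=3\sqrt{d+1}+\sqrt{2\log(k/\alpha)}.$$

*Then*

$$\liminf_{n\to\infty}P\Big(\tau_k<\infty\ \text{ and }\ z^*\ge V_{\tau_k}-\eta\frac{\sigma}{\sqrt n}\Big)\ge1-\alpha.$$

Since $V_m$ is nondecreasing, the bound also holds for any rule that stops no later than $\tau_k$. This includes rules with a positive tolerance or an iteration limit.

The proof rests on two lemmas. The first is deterministic. It is a weighted packing argument in the spirit of the cap coverings of convex geometry [1]. It uses Grünbaum's inequality [8] in its log-concave form [15]: a closed half-space containing the barycenter of a log-concave probability density has probability at least $1/e$.

**Lemma 1** *Let $f$ be continuous and convex on $H$, and let $u>0$. There are a point $\hat x\in H$ and a number $\kappa$ with*

$$f(\hat x)-D/u\le\kappa\le\min_H f \tag{3}$$

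*that have the following property. Let $0<s<1$, and let $\ell_1,\ell_2,\dots$ be affine minorants of $f$ on $H$, with $\ell_j(y_j)=f(y_j)$ at points $y_j\in H$. If*

$$f(y_j)-\ell_i(y_j)>\frac{s}{1-s}\,\big(f(y_j)-\kappa\big)\qquad\text{whenever } i<j, \tag{4}$$

*then*

$$\sum_j\exp\big\{-(1-s)u\,(f(\hat x)-\ell_j(\hat x))\big\}\le e\,s^{-D}. \tag{5}$$

*Proof* Let $\mathcal M$ be the set of affine minorants of $f$ on $H$. Parametrized by slope and intercept, it is a closed convex subset of $\mathbb R^D$. With $f^*(g)=\max_{y\in H}(gy-f(y))$, define

$$Z(x)=\int_{\mathcal M}e^{u\ell(x)}\,d\ell=\frac1u\int_{\mathbb R^d}e^{u(gx-f^*(g))}\,dg .$$

Because $f$ is bounded, $f^*(g)-gx$ differs by a bounded amount from $\max_{y\in H}g(y-x)$. For interior $x$, this maximum grows linearly in $|g|$, so $Z$ is finite and smooth there. For a boundary point $x$, the maximum is bounded on a unit neighborhood of an outward normal ray, so $Z(x)=\infty$. By Fatou's lemma $Z$ is lower semicontinuous. It therefore attains its minimum over $H$ at an interior point $\hat x$.

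Put $t(\ell)=f(\hat x)-\ell(\hat x)$, which is nonnegative on $\mathcal M$. Let $\mu$ be the probability measure on $\mathcal M$ with density proportional to $e^{-ut(\ell)}$. The equation $\nabla Z(\hat x)=0$ says that the mean slope under $\mu$ is zero. Hence the barycenter of $\mu$ is a constant function $\kappa$. It belongs to $\mathcal M$, which gives the second inequality in (3).

The first inequality is a standard estimate (compare Kalai and Vempala [12]). Choose $\ell_0\in\mathcal M$ with $t(\ell_0)=0$. For $0<\theta<1$, the map $\ell\mapsto\theta\ell+(1-\theta)\ell_0$ sends $\mathcal M$ into itself and multiplies $t$ by $\theta$. A change of variables and Jensen's inequality give

$$1\ge\theta^D E_\mu e^{(1-\theta)ut}\ge\theta^De^{(1-\theta)uE_\mu t}.$$

Letting $\theta\uparrow1$ yields $f(\hat x)-\kappa=E_\mu t\le D/u$.

Now set

$$\mathcal M_j=\{\ell\in\mathcal M:\ell(y_j)\ge\kappa\},\qquad \mathcal C_j=(1-s)\ell_j+s\mathcal M_j\subset\mathcal M .$$

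Let $i<j$. At $y_j$, every member of $\mathcal C_j$ is at least $(1-s)f(y_j)+s\kappa$, while every member of $\mathcal C_i$ is at most $(1-s)\ell_i(y_j)+sf(y_j)$. By (4), the sets $\mathcal C_j$ are pairwise disjoint.

Grünbaum's inequality gives $\mu(\mathcal M_j)\ge1/e$. Changing variables and using $e^{-sut}\ge e^{-ut}$, we obtain

$$\mu(\mathcal C_j)\ge s^De^{-(1-s)ut(\ell_j)}\mu(\mathcal M_j)\ge e^{-1}s^De^{-(1-s)ut(\ell_j)}.$$

Summing over $j$ proves (5). □

For the rest of this section, we measure costs from $z^*$ in units of $\sigma/\sqrt n$. We keep the symbols $L_i$, $\bar L_i$ and $V_m$, and write $f=\sqrt n\,(z-z^*)/\sigma$ for the rescaled objective. By compactness and A3, for each fixed $R$ the set $\{f\le R\}$ shrinks to $x^*$ as $n\to\infty$.

**Lemma 2** *Assume A1–A3. Fix $u,r,\varepsilon,R>0$, and let $\hat x$ be a deterministic point, depending on $n$, with $f(\hat x)\le R$. Put $\delta_i=f(\hat x)-\bar L_i(\hat x)\ge0$. The following hold, with $o(1)$ terms that are deterministic and do not depend on $i$.*

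*(a) $P\big(L_i(\hat x)>f(\hat x)+u\mid\mathcal F_{i-1}\big)\le\exp\{-u^2/2+o(1)-(1-o(1))u\delta_i\}$.*

*(b) $P\big(L_i\ge\bar L_i-\varepsilon(1+f)\text{ on }H\mid\mathcal F_{i-1}\big)\ge 1/2-o(1)$.*

*(c) If $f(X_{i-1})\le R$, then $P\big(L_i(X_{i-1})\le f(X_{i-1})-r\mid\mathcal F_{i-1}\big)\ge\bar\Phi(r)-o(1)$.*

*Proof* We condition on $\mathcal F_{i-1}$ throughout.

(a) Let $Y=\pi^*(X_{i-1};\Lambda)(h+T\hat x)$ and $Y'=z^*(\hat x;\Lambda)-Y$. Then $0\le Y'\le2B$ and $EY'=\delta_i\sigma/\sqrt n$. Therefore

$$\operatorname{var}Y\le\sigma^2(\hat x)+2\,|\operatorname{cov}(z^*(\hat x;\Lambda),Y')|+E(Y')^2\le\sigma^2(\hat x)+6B\delta_i\sigma/\sqrt n .$$

The variable $L_i(\hat x)-f(\hat x)+\delta_i$ is a sum of $n$ independent copies of $(Y-EY)/(\sigma\sqrt n)$. From $e^y\le1+y+\frac12y^2e^{|y|}$ we get

$$\log Ee^{u(L_i(\hat x)-f(\hat x))}\le-u\delta_i+\frac{u^2}{2}\,e^{2Bu/(\sigma\sqrt n)}\Big(\frac{\sigma^2(\hat x)}{\sigma^2}+\frac{6B\delta_i}{\sigma\sqrt n}\Big).$$

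Since $\sigma(\hat x)\to\sigma$, Markov's inequality gives (a).

(b) Write $L_i(x)-\bar L_i(x)=\xi+\gamma(x-x^*)$. By A2, $E|\gamma|^2$ is bounded by a constant. Also $\sup_{x\in H}|x-x^*|/(1+f(x))\to0$, because the level sets of $f$ shrink to $x^*$. Hence $|\gamma(x-x^*)|\le\frac\varepsilon2(1+f(x))$ on $H$ with probability $1-o(1)$.

It remains to show that $P(\xi\ge-\varepsilon/2)\ge1/2-o(1)$. If $\operatorname{var}\xi\le\varepsilon^2/8$, this follows from Chebyshev's inequality. Otherwise it follows from the Berry–Esseen theorem [6], whose error is uniformly $O(n^{-1/2})$ because the summands are bounded and their variance is bounded below.

(c) On $\{f\le R\}$ we have $\sigma(x)\to\sigma$ uniformly, so the Berry–Esseen theorem applies again. □

*Proof of Theorem 1* Set

$$r=\sqrt D,\qquad a=\sqrt{2\log(k/\alpha)},\qquad u=\tfrac52r+a,\qquad \eta_0=u+D/u .$$

Then $\eta_0<\eta=3r+a$. Define $s$ by $1/s=5+a/r$, so that $s/(1-s)=r/(r+\eta)$. Choose $\varepsilon>0$ with

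$$\frac{r}{r+\eta_0}-2\varepsilon>\frac{s}{1-s}. \tag{6}$$

Let $\hat x$ and $\kappa$ be given by Lemma 1 for the rescaled $f$ and this $u$. They are deterministic, and $\kappa\le0\le f(\hat x)\le D/u$. Put

$$\rho=\inf\{i:L_i(\hat x)>f(\hat x)+u\}.$$

For $m<\rho$, evaluating the master objective at $\hat x$ gives

$$V_m\le f(\hat x)+u\le\kappa+\eta_0\le\eta_0. \tag{7}$$

It thus suffices to prove that $\liminf_n P(\tau_k<\rho)\ge1-\alpha$.

Let $I=\{i:i\le\min(\rho,\tau_k)\}$ and $\Delta_i=f(X_{i-1})-V_{i-1}$. Call $i\in I$ *shallow* if $\Delta_i\le r$, and *deep* otherwise. Membership in $I$, the type of $i$, and $\delta_i$ are all determined by $\mathcal F_{i-1}$.

If $i$ is shallow, then $f(X_{i-1})\le\eta_0+r$ by (7). By Lemma 2(c), $i$ is idle with conditional probability at least $\bar\Phi(r)-o(1)$. At most $k$ members of $I$ are idle, so

$$E\,\#\{\text{shallow }i\}\le\frac{k}{\bar\Phi(r)}+o(1)\le3ke^{D}+o(1). \tag{8}$$

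The last step uses $\bar\Phi(r)\ge(2\pi)^{-1/2}\int_0^\infty e^{-r^2-t^2}dt=e^{-r^2}/\sqrt8$.

Call $i$ *good* if the event in Lemma 2(b) occurs. Suppose that $i<j$ are both deep and good. Write $y=X_{j-1}$ and $S=\Delta_j+\eta_0$. By (7),

$$f(y)\le f(y)-\kappa\le S .$$

Moreover $S\ge1$ and $\Delta_j/S\ge r/(r+\eta_0)$. Cut $i$ is in the master that produced $y$, so $L_i(y)\le V_{j-1}$. Hence, by (6),

$$f(y)-\bar L_i(y)\ge\Delta_j-\varepsilon(1+f(y))\ge\Delta_j-2\varepsilon S>\frac{s}{1-s}\,(f(y)-\kappa). \tag{9}$$

The mean cuts of the deep good iterations therefore satisfy (4), and (5) holds for them on every sample path. Each iteration is good with conditional probability at least $1/2-o(1)$, so

$$E\sum_{i\text{ deep}}e^{-(1-s)u\delta_i}\le(2+o(1))\,e\,s^{-D}. \tag{10}$$

For fixed $n$, the $\delta_i$ are bounded. Thus (8) and (10) show that $I$ is almost surely finite when $n$ is large. Summing the estimate of Lemma 2(a) over $i\in I$ now gives

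$$\limsup_{n\to\infty}P(\rho\le\tau_k)\le e^{-u^2/2}\big[\,3ke^D+2e\,(5+a/r)^D\,\big].$$

Finally, $e^{-u^2/2}=(\alpha/k)e^{-25D/8-5ra/2}$ and $(5+a/r)^D\le5^De^{ra/5}$. Since $D\ge2$, the right-hand side is at most

$$\alpha\big[\,3e^{-17/4}+2e\,(5e^{-25/8})^2\,\big]<\alpha .\qquad\square$$

The theorem cannot be deduced from a bound on $\tau_k$. For example, take $H=[0,3]$, $c=0$ and $z^*(x;\Lambda)=|x-\zeta|$, with $\zeta$ uniform on $[-1,3]$. Then $z(x)=1+(x-1)^2/4$. Started at $0$, the exact cutting-plane method bisects $[0,3]$ and never reaches $x^*=1$. For any fixed number of iterations, the sampled cuts and trial points converge to the exact ones, so $\tau_1\to\infty$ in probability. The multiplier $\eta_{\tau_1}$ suggested by (2) diverges, while that of Theorem 1 is constant.

## 3 Estimating the variance $\sigma^2(x^*)$

At a fixed iteration count the trial point may be far from $x^*$, which is why [7] develops upper bounds on $\sigma^2(x^*)$. At an idle iteration, no such bound is needed.

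**Proposition 1** *Assume A1–A3. As $n\to\infty$, $P(\tau_k<\infty)\to1$ and $X_{\tau_k-1}\to x^*$ in probability. Theorem 1 remains true if $\sigma$ is replaced by the sample standard deviation of $n$ new independent second-stage costs at $X_{\tau_k-1}$.*

*Proof* The first claim follows from Theorem 1, since $\alpha$ is arbitrary.

Return to the original units, fix $\delta>0$, and let $\rho$ be as in the preceding proof. By (7), for large $n$ we have $V_{i-1}\le z^*+\delta/4$ for all $i\le\rho$. Call $i\le\rho$ *far* if $z(X_{i-1})\ge z^*+\delta$. Say that a far iteration *fails* if $L_i(X_{i-1})<z^*+\delta/2$. By Chebyshev's inequality, this has conditional probability at most $4B^2/(n\delta^2)$.

A far iteration that does not fail is not idle. If $i<j$ are two such iterations, then $L_i(X_{i-1})-L_i(X_{j-1})\ge\delta/4$. The cuts have a common Lipschitz constant and $H$ is compact, so there are at most $N$ such iterations, where $N$ does not depend on $n$.

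With probability $1-O(1/n)$, none of the first $N+1$ far iterations fails. In that case there are at most $N$ far iterations, and none is idle. On $\{\tau_k<\rho\}$ we then have $z(X_{\tau_k-1})<z^*+\delta$. As $\alpha$ and $\delta$ are arbitrary, $X_{\tau_k-1}\to x^*$ in probability.

Boundedness and the continuity of $\sigma(\cdot)$ make the sample standard deviation consistent for $\sigma$. The proof of Theorem 1 gave the bound with $\eta_0<\eta$, and this margin absorbs the estimation error. □

## 4 Necessity of the dependence on dimension

The next construction adapts an idea of Nemirovski (see [10, Chap. XV]), in which a degenerate master allows a cutting-plane method to generate exponentially many cuts. We arrange in addition that all these cuts are tight at $x^*$, and that the error in any one of them can raise the final master value.

**Theorem 2** *For each $d\ge3$ there is a two-scenario problem satisfying A1–A3, with $O(d)$ variables and constraints, together with a starting point and a tie-breaking rule, such that*

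$$\lim_{d\to\infty}\ \liminf_{n\to\infty}P\Big(\tau_1<\infty\ \text{ and }\ V_{\tau_1}>z^*+\frac{\sqrt d}{25}\,\frac{\sigma}{\sqrt n}\Big)=1 .$$

*Proof* Let $p=d-2$ and $c=0$. Take

$$H=\{(v,t,y)\in\mathbb R\times\mathbb R\times\mathbb R^p:\ 0\le v\le1,\ |y_j|\le t\le1\text{ for all }j\},$$

which can be put in standard form by a translation and slack variables. Let $\zeta=\pm1$ with equal probabilities, and let

$$z^*(x;\Lambda)=\zeta+\max\{v,\ t/4,\ \|y\|_1/p-t/2\}.$$

This is the value of a linear program of the stated size. The unique minimizer is the origin, with $z^*=0$ and $\sigma=1$.

The maximum is taken over the linear pieces $v$, $t/4$ and $\psi_\theta=\theta y/p-t/2$, where $\theta\in\{-1,1\}^p$. Choose dual solutions that select one maximal piece, independently of $\zeta$. Then $L_i$ is that piece plus the sample mean $\bar\zeta_i$.

Start at $X_0=(1,0,0)$, so that $L_1=v+\bar\zeta_1$. Among the minimizers of the $m$-th master, first maximize $t$ and then maximize $\theta_my$. Here $\theta_1,\theta_2,\dots$ are independent and uniform on $\{-1,1\}^p$. Resolve any remaining ties lexicographically. We work on the event that $|\bar\zeta_i|<1/(8p)$ for all $i\le2^p+2$, whose probability tends to one as $n\to\infty$.

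Suppose that the piece $t/4$ has not yet appeared. The master value is then $\bar\zeta_1$, and it is attained at $(0,1,0)$. Consequently the trial point has $v=0$ and $t=1$. At this point $z\ge1/4$, whereas all pieces generated so far are below $1/4$. The next iteration is therefore not idle, and it generates a new piece. It follows that $t/4$ appears at some iteration $\tau'\le2^p+2$, and that $\tau'<\tau_1$.

Let $N=\lfloor e^{p/20}\rfloor$. By Hoeffding's inequality, with probability at least $1-N^2e^{-p/8}\ge1-e^{-p/40}$ we have $\theta_i\theta_j<p/2$ for all $i<j\le N$. In that case $\psi_{\theta_i}(0,1,\theta_j)\le-1/(2p)$ for $i<j\le N$. By induction on $j\le N$, the point $(0,1,\theta_j)$ minimizes the $j$-th master, it is selected as $X_j$, and $L_{j+1}=\psi_{\theta_j}+\bar\zeta_{j+1}$.

On $H$ we have $\psi_\theta\ge-3t/2$, so $\frac17\psi_\theta+\frac67\cdot\frac t4\ge0$. Therefore

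$$V_{\tau'}\ge\tfrac17\max_{2\le i\le N+1}\bar\zeta_i+\tfrac67\,\bar\zeta_{\tau'} .$$

As $n\to\infty$, the maximum multiplied by $\sqrt n$ converges in distribution to the largest of $N$ independent standard normals. Since $\sqrt{2\log N}\sim\sqrt{d/10}$, this exceeds $0.31\sqrt d$ with probability tending to one as $d\to\infty$.

The event $\{\tau'=i\}$ belongs to $\mathcal F_{i-1}$. Chebyshev's inequality therefore gives

$$P\big(\tau'<\infty,\ \sqrt n\,\bar\zeta_{\tau'}<-0.004\sqrt d\,\big)=O(1/d),$$

uniformly in $n$. Because $0.31/7-0.004>1/25$, the result follows from $V_{\tau_1}\ge V_{\tau'}$ and Proposition 1. □

The example uses the freedom to choose among master minimizers. We do not know the sharp order in $d$ when every master has a unique solution.

## 5 Exact limit distributions at a simplicial minimizer

For one class of problems, the effect of sampling on the master can be determined completely.

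**A4.** The distribution of $\Lambda$ has finite support, and $\pi^*$ takes finitely many values, so that there are finitely many possible mean cuts. The minimizer $x^*$ is in the relative interior of $H$. Exactly $D$ of the possible mean cuts, $\varphi_1,\dots,\varphi_D$, equal $z^*$ at $x^*$.

Near $x^*$ we then have $z=\max_j\varphi_j$. By A3, the slopes $g_j$ of the $\varphi_j$ form a simplex with the origin in its interior. Let $\lambda_j>0$ be the weights with $\sum_j\lambda_j=1$ and $\sum_j\lambda_jg_j=0$. When $d=1$, A4 covers every finite-scenario problem with a unique interior minimizer, provided that $\pi^*$ takes finitely many values and selects the same one-sided derivative at $x^*$ in all scenarios.

Let $N_1,N_2,\dots$ be independent standard normals, and let $N_{1:t}>\dots>N_{t:t}$ be the first $t$ of them in decreasing order. For an independent uniform permutation $\Pi$ of $\{1,\dots,D\}$, put

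$$U_t=\sum_{j=1}^D\lambda_jN_{\Pi(j):t},\qquad t\ge D .$$

Independently of all this, mark each integer $t>D$ independently with probability $1-D/t$, and let $J_k$ be the $k$-th marked integer. Finally, let $\tau_0$ be the first iteration by which every $\varphi_j$ has occurred as a mean cut.

**Theorem 3** *Assume A1–A4. For fixed $t\ge D$ and $k\ge1$, as $n\to\infty$,*

$$\frac{\sqrt n}{\sigma}\big(V_{\tau_0+t-D}-z^*\big)\Rightarrow U_t,\qquad \Big(\tau_k-\tau_0+D,\ \frac{\sqrt n}{\sigma}\big(V_{\tau_k}-z^*\big)\Big)\Rightarrow(J_k,\,U_{J_k}).$$

*Proof* Let $M$ be the number of possible mean cuts. Over any fixed number of iterations, $L_i-\bar L_i=O_P(n^{-1/2})$ uniformly on $H$.

If a set of mean cuts omits some $\varphi_j$, its maximum has a direction of descent from $x^*$ or is already below $z^*$ there. Its minimum over $H$ is thus at most $z^*-\delta$, for some $\delta>0$ common to all such sets. The next mean cut, on the other hand, is at least $z^*$ at the trial point. Hence, with probability tending to one, each iteration up to $\tau_0$ produces a new mean cut and is not idle. In particular, $\tau_0\le M$, and each $\varphi_j$ has occurred exactly once by time $\tau_0$.

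The mean cut of an iteration is known before its sample is drawn. Without changing the law of the algorithm, we may therefore reserve an independent sample for the first occurrence of each $\varphi_j$. These $D$ samples and the samples of iterations $\tau_0+1,\tau_0+2,\dots$ are independent and identically distributed. Their standardized mean costs at $x^*$ converge jointly to $N_1,N_2,\dots$.

Suppose that $\bar L_i=\varphi_j$. Each single-scenario cut is at most the scenario cost at $x^*$, and the two have equal means, so they agree almost surely. Put $x=x^*+\sigma y/\sqrt n$ and rescale costs as in Sect. 2. Uniformly for bounded $y$, the cut $L_i$ becomes $g_jy+\xi+o_P(1)$, where $\xi$ is the standardized mean cost of its sample at $x^*$. Cuts whose means are not among the $\varphi_j$ tend to $-\infty$.

From time $\tau_0$ on, the rescaled master objective is therefore locally $\max_j(g_jy+R_j)+o_P(1)$, where $R_j$ is the largest $\xi$ seen so far for $\varphi_j$. The function $\max_j(g_jy+R_j)$ is coercive and has a unique minimizer $y^*$. At $y^*$, all $D$ terms equal $V=\sum_j\lambda_jR_j$. By convexity, the rescaled master value and solution differ from $V$ and $y^*$ by $o_P(1)$.

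Now $g_jy^*=V-R_j$. The largest $\varphi_j$ at the trial point is thus the one with the *smallest* $R_j$, ties having limiting probability zero. The next cut has this $\varphi_j$ as its mean, and its value at the trial point is $V-R_j+\xi+o_P(1)$. In the limit, the iteration is idle if $\xi<\min_jR_j$. Otherwise $\xi$ replaces the smallest $R_j$.

By induction, the limiting recursion starts from $R_j=N_j$ and holds, at time $t$, the $D$ largest of $N_1,\dots,N_t$. Time $t>D$ is idle exactly when the rank of $N_t$ among $N_1,\dots,N_t$ exceeds $D$. These successive ranks are independent and uniform, and those up to time $t$ are independent of the order statistics at time $t$ (see [17, Chap. 4]).

Permuting $N_1,\dots,N_D$ permutes the labels of the $R_j$ but changes neither the idle times nor the order statistics. The assignment of the $D$ largest values to labels is therefore uniform and independent of both. This proves the first limit. The second follows by decomposing according to the value of $J_k$, which is almost surely finite. □

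Since $J_k\ge k$, we have $U_{J_k}/\sqrt{2\log k}\ge1-o_P(1)$ as $k\to\infty$. The term $\sqrt{2\log k}$ in Theorem 1 thus has the best possible coefficient. The dimension term, in contrast, can be dispensed with under A4.

**Corollary 1** *Assume A1–A4.*

*(a) For every $\theta>0$ and in every dimension,*

$$\limsup_{n\to\infty}P\big(V_{\tau_1}>z^*+\theta\sigma/\sqrt n\big)\le\tfrac52\,e^{-\theta^2/2}.$$

*(b) Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process independent of $\Pi$, and let $\beta=-\log(1-\alpha)$. As $m\to\infty$, both the upper and the lower limit in $n$ of $P(V_m-\eta_m\sigma/\sqrt n>z^*)$ tend to*

$$P\Big(\prod_{j=1}^D\Gamma_{\Pi(j)}^{\lambda_j}<\beta\Big)<\alpha .$$

*Proof* (a) Stop the limiting recursion at its first idle time $J_1$. Each time after $D$ is idle with probability at least $1/(D+1)$, so $EJ_1\le2D+1$. Convexity, the symmetry of the labels and Wald's identity give

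$$Ee^{\theta\sum_j\lambda_jR_j}\le\frac1D\,E\sum_{j=1}^De^{\theta R_j}\le\frac1D\,E\sum_{t\le J_1}e^{\theta N_t}\le\frac{2D+1}{D}\,e^{\theta^2/2}.$$

Since $D\ge2$, Markov's inequality completes the proof of (a).

(b) With probability tending to one, $D\le\tau_0\le M$, and then $V_{\tau_0+m-M}\le V_m\le V_{\tau_0+m-D}$. By Theorem 3, the rescaled outer terms converge to $U_{m-M+D}$ and $U_m$.

Let $t=m-O(1)$. The Poisson limit for normal extremes [17] gives

$$\sqrt{2\log m}\,(N_{j:t}-\eta_m)\Rightarrow\log(\beta/\Gamma_j),$$

jointly for $j\le D$. Taking the weighted sum yields the stated limit. The product exceeds $\Gamma_1$ almost surely, and it is at least $\beta$ with positive probability on $\{\Gamma_1<\beta\}$. The strict inequality follows, since $P(\Gamma_1<\beta)=\alpha$. □

For $d=1$ and $\lambda_1=\lambda_2=1/2$, the probability in (b) is

$$\int_0^\infty e^{-y}\min(y,\beta^2/y)\,dy,$$

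which is about $0.0077$ when $\alpha=0.05$. The nominal 95 % bound (2) then has limiting coverage of about 99.2 %. This is consistent with the coverages near 100 % reported in [7], although we do not claim that the test problems there satisfy A4.

## 6 Extensions

### Extension 1: A bound for finite sample sizes

With a positive stopping tolerance, neither a normal approximation nor a unique minimizer is required. Suppose that, for all $x,x'\in H$ and all real $\theta$, the variable $Y=\pi^*(x';\Lambda)(h+Tx)$ satisfies

$$Ee^{\theta(Y-EY)}\le e^{\theta^2\nu^2/2}. \tag{11}$$

Under A2, one can always take $\nu=B$.

**Theorem 4** *Assume A1, A2 and (11) with $\nu>0$. Let $\epsilon>0$, and let $\tau$ be the first iteration $i$ with $L_i(X_{i-1})\le V_{i-1}+\epsilon$. Then $\tau<\infty$ almost surely. If*

$$n\ge\frac{25\,\nu^2\,(d+1+\log(1/\alpha))}{\epsilon^2},$$

*then $P(z^*\ge V_\tau-\epsilon)\ge1-\alpha$.*

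*Proof* Any two cuts generated before $\tau$ differ by more than $\epsilon$ somewhere on $H$. The cuts lie in a bounded subset of a finite-dimensional space, so $\tau$ is finite.

Measure costs from $z^*$ in units of $\nu/\sqrt n$, so that $\epsilon\ge5\sqrt{D+\log(1/\alpha)}$. Take $u=\epsilon/2$, and define $\hat x$, $\kappa$, $\rho$, $\delta_i$ and $\Delta_i$ as in Sect. 2. Then (7) holds with $\eta_0=u+D/u\le0.58\epsilon$. By (11),

$$P\big(L_i(\hat x)>f(\hat x)+u\mid\mathcal F_{i-1}\big)\le e^{-u^2/2-u\delta_i}.$$

Conditionally on $\mathcal F_{i-1}$, write $L_i-\bar L_i=\sum_j\omega_j\chi_j$. Here the $\omega_j$ are at most $D$ orthonormal random variables, and the $\chi_j$ are fixed affine functions. By (11), $\sum_j\chi_j(x)^2=\operatorname{var}L_i(x)\le1$ on $H$. The Cauchy–Schwarz inequality gives $E\sup_H(L_i-\bar L_i)^2\le D$. Hence, with conditional probability at least $1/2$,

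$$\sup_H|L_i-\bar L_i|\le\sqrt{2D}\le0.29\epsilon .$$

Call iteration $i$ good in this case.

Let $i<j$ be good, with $j<\tau$ and $j\le\rho$, and write $y=X_{j-1}$. Since the algorithm did not stop at $j$, we have $\Delta_j\ge0.71\epsilon$. Therefore

$$f(y)-\bar L_i(y)\ge\Delta_j-0.29\epsilon>\tfrac14(\Delta_j+0.58\epsilon)\ge\tfrac14(f(y)-\kappa).$$

Lemma 1 applies with $s=1/5$. Allowing one more term for iteration $\tau$, the sum of $e^{-u\delta_i}$ over the good $i\le\min(\rho,\tau)$ is at most $e\,5^D+1$. It follows that

$$P(\rho\le\tau)\le2(e\,5^D+1)\,e^{-\epsilon^2/8}\le2(e\,5^D+1)\,e^{-25D/8}\,\alpha\le\alpha .$$

On the complementary event, (7) gives the result. □

### Extension 2: Arbitrary trial points and dropped cuts

Now let each $X_m$ be an arbitrary $\mathcal F_m$-measurable point of $H$. It might come from a regularized master, or from a master whose cuts have been dropped adaptively. Keep the definition of $V_m$, and put $\Theta_m=\max_{i\le m}L_i(X_m)$. Call iteration $i\ge2$ idle if

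$$L_i(X_{i-1})-\Theta_{i-1}\le\Theta_{i-1}-V_{i-1}. \tag{12}$$

When $X_{i-1}$ solves the full master, this is the earlier definition.

**Proposition 2** *Under A1–A3, Theorem 1 holds for any such trial points, with the same $\eta$, when idle iterations are defined by (12).*

*Proof* Follow the proof of Theorem 1, now with $\Delta_i=f(X_{i-1})-\Theta_{i-1}$ and $Q_i=\Theta_{i-1}-V_{i-1}\ge0$. Call $i\ge2$ in $I$ shallow if $\Delta_i\le r+Q_i/2$, and call all other members of $I$ deep. Only (8) and (9) need to be checked.

A shallow iteration is idle whenever $L_i(X_{i-1})-f(X_{i-1})\le Q_i/2-r$. If $Q_i\ge2r+4B/\sigma$, Chebyshev's inequality shows that this has conditional probability at least $3/4$. Otherwise $f(X_{i-1})=\Delta_i+Q_i+V_{i-1}$ is bounded by a constant, and Lemma 2(c) applies. Thus (8) holds.

For deep $j$, take $S=\Delta_j+Q_j+\eta_0$. By (7), $f(y)-\kappa\le S$. Since $\eta_0\ge2r$,

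$$\frac{\Delta_j}{S}\ge\frac{r+Q_j/2}{r+\eta_0+3Q_j/2}\ge\frac{r}{r+\eta_0}.$$

As $L_i(y)\le\Theta_{j-1}$ for $i<j$, inequality (9) follows as before. □

One may replace $V_m$, both in (12) and in the confidence bound, by the value of any master with fewer cuts. Doing so can only make the stop earlier and the reported bound smaller. Adaptive dropping, which falls outside the analysis of dropped cuts in [7], is therefore permitted. The dropped cuts must still be stored in order to evaluate $\Theta_m$, but they need not enter any linear program.
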